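\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\dsum}[1]{d_{\mathrm{sum}}(#1)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MSDS}{\textsc{Max-Sum Diverse Solutions}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\title{A Simpler Proof of the Approximation Framework for\\
Finding Diverse Solutions in Combinatorial Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user of an optimization model often wants several solutions that differ substantially from one another.
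Hanaka et al.\ showed that whenever the $k$ heaviest solutions of a problem can be listed efficiently, the sum of pairwise weighted Hamming distances among $k$ distinct solutions can be maximized within a factor $\max(1-2/k,1/2)$.
Their proof combines two algorithms and imports an analysis for each.
We give a short, self-contained proof with one algorithm, which repeatedly discards the solution closest to the others and inserts a farthest one.
The only fact about distances that the analysis needs comes down to $t(t-1)\ge 0$ for integers $t$.
The algorithm also makes fewer enumeration calls, by a factor of order $k$.
\end{abstract}

\section{Introduction}

An optimization model rarely captures everything that its user cares about.
It is therefore useful to offer several solutions, provided that they are not near copies of each other.
A standard way to formalize this is to ask for $k$ distinct feasible solutions whose sum of pairwise Hamming distances is as large as possible.
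This is a dispersion problem on a set of points that is given implicitly and may be exponentially large.

Hanaka, Kiyomi, Kobayashi, Kobayashi, Kumabe, Kurita, and Otachi~\cite{Hanaka} gave a general framework for this problem.
Their main theorem turns any polynomial-time top-$k$ enumeration algorithm into a $\max(1-2/k,1/2)$-approximation algorithm, and into a polynomial-time approximation scheme (PTAS) if the problem is tractable for each fixed $k$.
Independently, Gao et al.~\cite{Gao} obtained a framework with factor $1/2$ that also accounts for the quality of the solutions.

The proof in~\cite{Hanaka} rests on two earlier theorems.
The factor $1-2/k$ comes from the local search of Cevallos, Eisenbrand, and Zenklusen~\cite{CEZ} for metrics of negative type.
Their method is to pair the current points with those of an optimum and to average over the $k$ resulting swaps.
The distances within the pairs form an error term, which is bounded separately.
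The factor $1/2$, which is the larger one for $k\le3$, comes from a greedy algorithm analyzed by Birnbaum and Goldman~\cite{BG}.
The later treatments that we know~\cite{Austrin,Galvez,GS} build on the same local search.
When farthest solutions can be found exactly, they give it the slightly sharper factor $(k-1)/(k+1)$.

We prove the theorem of~\cite{Hanaka}, with this sharper factor, without using either of the two earlier theorems.
Our algorithm first discards the solution with the smallest total distance to the others, and then inserts a farthest solution.
The point of the analysis is to compare the optimum with the $k-1$ solutions that \emph{remain}.
Their distances are exactly what the insertion maximizes, so there is only one swap to consider and no error term.
Moreover, for two families whose sizes differ by one, Hamming distances satisfy an inequality that has a one-line proof and is stronger than what negative type gives.
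It yields $1/2$ and $1-2/k$ together, so no second algorithm is needed.
As a by-product, the number of enumeration calls drops from $O(k^2\log k)$ to $O(k\log k)$.

Our contribution is this analysis; its ingredients have earlier sources.
The inequality is the classical $(2k-1)$-gonal, or hypermetric, inequality of Deza and Kelly (see~\cite[Chapter~6]{DL}).
The reduction of the insertion step to enumeration is from~\cite{Hanaka}.
From~\cite{CEZ} we take the plan of bounding the total distance to an optimum from both sides and deducing geometric convergence, as well as the passage to a PTAS.
Discarding the member of least contribution is familiar from heuristics for the maximum diversity problem~\cite{DM} and from greedy peeling for dense subgraphs~\cite{AITT}.
Everything that we use is proved below.

Section~\ref{sec:prel} fixes the notation and proves the inequality.
Section~\ref{sec:framework} proves the main theorem.
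Section~\ref{sec:dup} derives a corollary for the setting in which solutions may be repeated, and Section~\ref{sec:concl} closes with a question.

\section{Preliminaries}\label{sec:prel}

Let $E$ be a finite set with weights $w\colon E\to\mathbb R_{\ge0}$, and write $w(X)=\sum_{e\in X}w(e)$.
The \emph{weighted Hamming distance} of $X,Y\subseteq E$ is $d(X,Y)=w(X\mathbin{\triangle}Y)$.
For a family $\cS$ of subsets of $E$, let
\[
  d(X,\cS)=\sum_{S\in\cS}d(X,S)
  \qquad\text{and}\qquad
  \dsum{\cS}=\frac12\sum_{S\in\cS}d(S,\cS).
\]
Thus the \emph{sum diversity} $\dsum{\cS}$ counts each unordered pair once.
We write $\cS+X$ and $\cS-X$ for adding and removing a member.

\begin{definition}[\MSDS]
Given $E$, $w$, an integer $k$, and an implicitly described family $\cX\subseteq2^E$ of \emph{feasible solutions}, find a family $\cY$ of $k$ distinct members of $\cX$ maximizing $\dsum{\cY}$.
\end{definition}

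We denote the optimal value by $\OPT$.
We assume $2\le k\le|\cX|$, since the problem is otherwise trivial or infeasible.
A \emph{top-$k$ enumeration algorithm} takes any $w'\colon E\to\mathbb R$ and returns $k$ distinct feasible solutions, each at least as heavy under $w'$ as every feasible solution not returned.
Arithmetic operations on weights take unit time.

\subsection{An inequality for Hamming distances}

The following classical fact is the triangle inequality when $k=2$.

\begin{lemma}\label{lem:gonal}
If $\cZ$ and $\cS$ are families of $k$ and $k-1$ subsets of $E$, respectively, then
\[
  \dsum{\cZ}+\dsum{\cS}\le\sum_{Z\in\cZ}d(Z,\cS).
\]
\end{lemma}
\begin{proof}
Suppose that $e\in E$ lies in $p$ members of $\cZ$ and in $q$ members of $\cS$.
The coefficient of $w(e)$ in the right-hand side minus the left-hand side is
\[
  p(k-1-q)+(k-p)q-p(k-p)-q(k-1-q)=(p-q)(p-q-1).
\]
A product of two consecutive integers is non-negative.
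\end{proof}

\section{The framework without duplications}\label{sec:framework}

The whole procedure is Algorithm~\ref{alg:main}.
It always holds $k$ distinct feasible solutions at the end of a round.
Note that a round may reinsert the solution it has just discarded.

\begin{algorithm}[ht]
\caption{Discard the closest solution and insert a farthest one.}\label{alg:main}
$\cY\gets$ any $k$ distinct members of $\cX$\;
\For{$t=1,\dots,\lceil 2k\ln k\rceil$}{
  choose $Y\in\cY$ minimizing $d(Y,\cY)$, and let $\cS\gets\cY-Y$\;
  choose $X\in\cX\setminus\cS$ maximizing $d(X,\cS)$, and let $\cY\gets\cS+X$\;
}
\Return $\cY$\;
\end{algorithm}

We first implement a round, using the reweighting of Hanaka et al.~\cite{Hanaka}.

\begin{lemma}\label{lem:time}
A round needs one call to a top-$k$ enumeration algorithm and $O(k|E|)$ further time.
\end{lemma}
\begin{proof}
If $q_e$ members of $\cS$ contain $e$, then for every $X\subseteq E$,
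\[
  d(X,\cS)=\sum_{e\in E}w(e)q_e+w'(X),
  \qquad\text{where } w'(e)=w(e)(|\cS|-2q_e).
\]
So we have to maximize $w'$ over $\cX\setminus\cS$.
As $|\cS|<k$, some of the top $k$ solutions for $w'$ lie outside $\cS$, and the heaviest of these is a maximizer.
Storing $\cS$ in a trie, we identify it in $O(k|E|)$ time.
The same formula with $\cY$ in place of $\cS$ gives all $k$ values $d(Y,\cY)$ in $O(k|E|)$ time.
\end{proof}

Next we show that every round closes a fixed fraction of the gap to $\frac{k}{k+2}\OPT$.

\begin{lemma}\label{lem:round}
A round that starts from $\cY$ increases the sum diversity by
\[
  \Delta\ \ge\ \frac{k+2}{k^2}\left(\frac{k}{k+2}\OPT-\dsum{\cY}\right).
\]
\end{lemma}
\begin{proof}
Let $Y$, $\cS$, and $X$ be as chosen in the round.
Then $\Delta=d(X,\cS)-d(Y,\cS)$, and $\Delta\ge0$ because $Y$ is a candidate for $X$.
The minimum $d(Y,\cY)=d(Y,\cS)$ is at most the average $\frac2k\dsum{\cY}$, so
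\begin{equation}\label{eq:drop}
  \dsum{\cS}=\dsum{\cY}-d(Y,\cY)\ge\left(1-\frac2k\right)\dsum{\cY}.
\end{equation}

Let $\cZ=\{Z_1,\dots,Z_k\}$ be optimal, and number $\cY=\{Y_1,\dots,Y_k\}$ so that common members of $\cY$ and $\cZ$ have the same index.
For every $i$,
\begin{equation}\label{eq:each}
  d(Z_i,\cS)\le d(Y_i,\cY)+\Delta.
\end{equation}
If $Z_i=Y_i$, this holds because $\cS\subseteq\cY$ and $\Delta\ge0$.
Otherwise $Z_i\notin\cY$, so $Z_i$ is a candidate for $X$, and the choices of $X$ and $Y$ give
\[
  d(Z_i,\cS)\le d(X,\cS)=d(Y,\cY)+\Delta\le d(Y_i,\cY)+\Delta.
\]

Summing \eqref{eq:each} over $i$ and applying Lemma~\ref{lem:gonal}, we get
\[
  \OPT+\dsum{\cS}\le2\,\dsum{\cY}+k\Delta.
\]
By \eqref{eq:drop}, this implies $k\Delta\ge\OPT-\frac{k+2}{k}\dsum{\cY}$, which is the claim.
\end{proof}

Iterating Lemma~\ref{lem:round} gives our result.
Its second paragraph is the main theorem of~\cite[Section~3]{Hanaka}.

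\begin{theorem}\label{thm:main}
Assume that $\cX$ has a top-$k$ enumeration algorithm with running time $\tau$.
Then Algorithm~\ref{alg:main} approximates \MSDS{} within a factor $\max\bigl(\frac{k-1}{k+1},\frac12\bigr)$ in time $O((\tau+k|E|)\,k\log k)$.

In particular, if $\tau=O((|E|+k)^c)$ for a constant $c$, then the factor $\max(1-2/k,1/2)$ is achieved in time $O((|E|+k)^c|E|k^2\log k)$.
If, in addition, the problem can be solved exactly in polynomial time for each fixed $k$, then it has a PTAS.
\end{theorem}
\begin{proof}
One enumeration call provides the initial family, so the running time follows from Lemma~\ref{lem:time}.

Let $g_t$ be the value of $\frac{k}{k+2}\OPT-\dsum{\cY}$ after $t$ rounds.
Lemma~\ref{lem:round} says that $g_{t+1}\le\rho g_t$, where $\rho=1-(k+2)/k^2$ satisfies $0\le\rho\le1-1/k$.
Since $g_0\le\frac{k}{k+2}\OPT$, after $T=\lceil2k\ln k\rceil$ rounds we have
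\[
  \dsum{\cY}\ge(1-\rho^T)\,\frac{k}{k+2}\,\OPT.
\]
For $k=2$ we have $\rho=0$, and the factor is $1/2$.
For $k\ge3$ we use $\rho^T\le \exp(-T/k)\le1/k^2$, and the factor is at least
\[
  \frac{k^2-1}{k(k+2)}\ge\frac{k^2-1}{(k+1)^2}=\frac{k-1}{k+1}\ge\frac12.
\]
Finally, $\frac{k-1}{k+1}>1-\frac2k$.
To reach a factor $1-\varepsilon$, run Algorithm~\ref{alg:main} if $k\ge2/\varepsilon$ and the exact algorithm otherwise.
\end{proof}

The hypothesis is the same as in~\cite{Hanaka}.
Hence the applications given there to matchings, common bases of two matroids, minimum cuts, and interval schedulings carry over unchanged.

\section{The framework with duplications}\label{sec:dup}

Hanaka et al.~\cite[Section~5]{Hanaka} also treat the variant in which $\cY$ may be a multiset.
By a separate argument over probability distributions on $\cX$, they obtain the factor $(1-\varepsilon)(1-1/k)$.
Their algorithm is randomized, and the time bound for their deterministic version is exponential in $k$.
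The proof above gives this factor deterministically in polynomial time, although we do not claim to match their randomized time bound.

\begin{corollary}
Assume that a maximum-weight member of $\cX$ can be found in time $\tau$ for every $w'\colon E\to\mathbb R$.
Let $k\ge2$ and $\varepsilon>0$, and let $m$ be the least multiple of $k$ with $m\ge1/\varepsilon$.
If duplications are allowed, then \MSDS{} has a deterministic $(1-\varepsilon)(1-1/k)$-approximation algorithm running in time $O((\tau+m|E|)\,m\log m)$.
\end{corollary}
\begin{proof}
Let $\OPT_j$ be the optimum over multisets of size $j$.
Run Algorithm~\ref{alg:main} with $m$ in place of $k$, starting from $m$ copies of one solution and letting $X$ range over all of $\cX$.
A round now needs only one maximum-weight solution.
Lemmas~\ref{lem:gonal} and~\ref{lem:round} hold for multisets with the same proofs, where now every $Z_i$ is a candidate for $X$.
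So the output has sum diversity at least $\frac{m-1}{m+1}\OPT_m$.
Also $\OPT_m\ge(m/k)^2\OPT_k$, as we may repeat each member of an optimal $k$-multiset $m/k$ times.

Now repeatedly discard a member $Y$ minimizing $d(Y,\cY)$ until $k$ members remain, which takes $O(m^2|E|)$ time.
By \eqref{eq:drop}, this keeps at least a fraction $\prod_{j=k+1}^m(1-2/j)=\frac{k(k-1)}{m(m-1)}$ of the sum diversity.
The approximation factor is therefore at least
\[
  \frac{k(k-1)}{m(m-1)}\cdot\frac{m-1}{m+1}\cdot\frac{m^2}{k^2}
  =\frac{m}{m+1}\left(1-\frac1k\right)
  \ge(1-\varepsilon)\left(1-\frac1k\right).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

The approximation framework for \MSDS{} follows from one exchange rule and one counting inequality, applied to an optimum and to the $k-1$ solutions that survive a deletion.
The argument of Section~\ref{sec:dup} depends on repeating the members of an optimum.
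We do not know whether top-$k$ enumeration also suffices to approach the factor $1-1/k$ in polynomial time when the solutions must be distinct.

\end{document}
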